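# Certified Conformal Prediction Sets without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction gives finite-sample coverage for exchangeable data, but it refits the model at every candidate label. Ndiaye (2022) enclosed the full conformal set between two computable sets when the learner has known uniform stability bounds. We obtain such an enclosure with no stability assumption, for regression with a smooth convex loss and any convex penalty, in any dimension. The outer set costs $2K+1$ convex fits and the inner set costs $2K$ more. The inclusions hold on every dataset. Under two non-degeneracy conditions, the two sets differ in length by $O(n^{-1+2^{-K}})$ with high probability, even when the stability bounds do not tend to zero. For procedures that access the penalty only through fits, this exponent is optimal for every $K$. In particular, $4\log_2\log n+O(1)$ fits are necessary and sufficient to enclose the set at resolution $1/n$.

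## 1. Introduction

A point prediction is of limited use without a measure of its uncertainty. Conformal prediction (Vovk et al., 2005) supplies one by testing, for each real $z$, the hypothesis $y_{n+1}=z$. The pair $(x_{n+1},z)$ is added to the sample, the model is trained again, and $z$ is kept if its residual is not among the largest. Exchangeability alone guarantees coverage. Angelopoulos et al. (2024) survey the theory and its uses.

The obstacle is that there is one training problem for each $z$. Ndiaye (2022) avoids it by assuming that a change of $z$ moves the $i$-th score by at most a known amount $\tau_i$. One fit then gives sets $\Gamma_{\rm lo}\subset\Gamma\subset\Gamma_{\rm up}$ around the full conformal set $\Gamma$, with a gap of the order of the $\tau_i$. Useful values of $\tau_i$ are not available for a general convex penalty. Moreover, when the dimension is comparable to $n$, a fitted value typically follows its own label at a constant rate, so that even the best $\tau_{n+1}$ does not vanish.

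**Contribution.** We replace stability by convexity, and we determine how many fits a given accuracy requires.

1. Each fit certifies that an explicit interval of candidates lies inside or outside $\Gamma$. No information about the penalty is needed beyond convexity (Proposition 3.3).
2. Placing $2K+1$ fits suitably gives an outer set with excess length $O(n^{-1+2^{-K}})$. Thus three fits give $n^{-1/2}$ and five give $n^{-3/4}$. Another $2K$ fits give an inner set with the same accuracy (Theorem 3.7).
3. A strongly convex penalty improves the bound. In the regularized setting where the stability gap is of order $\tau$, ours is of order $(\tau/n)^{1-2^{-K}}$ (Proposition 3.8).
4. No procedure that is correct for all convex penalties, and sees them only through fits, improves the exponent in item 2. With a single fit the gap cannot vanish (Theorem 4.1).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathcal D_n=(x_i,y_i)_{i\in[n]}$. The matrix $X$ has rows $x_1,\dots,x_{n+1}\in\mathbb R^p$, and $y(z)=(y_1,\dots,y_n,z)$. The order statistics of $U_1,\dots,U_n$ are $U_{(i)}$, with $U_{(i)}=-\infty$ for $i<1$ and $U_{(i)}=+\infty$ for $i>n$. The Lebesgue measure of a set $A$ is $|A|$. We put $k=\lceil(1-\alpha)(n+1)\rceil$ and assume $k\le n$.

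## 2. Conformal Prediction

We use the classical rank argument in two forms.

**Lemma 2.1.** *If $U_1,\dots,U_{n+1}$ are exchangeable and $m\ge0$ is an integer, then*
$$\mathbb P(U_{n+1}\le U_{(k)})\ge\frac k{n+1},\qquad \mathbb P(U_{(k-m)}<U_{n+1}<U_{(k+m)})\le\frac{2m}{n+1}.$$

*Proof.* Break ties at random, so that the position of $U_{n+1}$ among all $n+1$ values is uniform. A position at most $k$ implies the first event. The second event implies a position in $(k-m,k+m]$. ∎

Let $\ell:\mathbb R\to\mathbb R$ be convex, with $\ell'(0)=0$ and $\ell'$ Lipschitz. After rescaling the objective, $\ell'$ is $1$-Lipschitz. Let $\Omega$ be a proper closed convex function on $\mathbb R^p$. For a label vector $w\in\mathbb R^{n+1}$, the model minimizes
$$\mathcal L(w,\beta)=\sum_{i=1}^{n+1}\ell(w_i-x_i^\top\beta)+\Omega(\beta). \tag{1}$$
We assume that this problem and the corresponding problem on $\mathcal D_n$ have minimizers. Examples include least squares, the Lasso, and group, total variation or nuclear norm penalties, with or without convex constraints.

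At a minimizer $\beta$, put $u_i(w)=\ell'(w_i-x_i^\top\beta)$. By Lemma 3.1 below, this does not depend on the minimizer. Define the training scores, their quantile and the signed test score by
$$E_i(z)=|u_i(y(z))|\quad(i\in[n]),\qquad Q(z)=E_{(k)}(z),\qquad t(z)=u_{n+1}(y(z)).$$
The full conformal set is
$$\Gamma=\{z\in\mathbb R:\ |t(z)|\le Q(z)\}.$$
If $\ell$ is even and strictly convex, then $|\ell'(r)|$ is strictly increasing in $|r|$. So for the squared, log-cosh and pseudo-Huber losses, $\Gamma$ is exactly the usual set based on absolute residuals. For exchangeable data, Lemma 2.1 gives $\mathbb P(y_{n+1}\in\Gamma)\ge1-\alpha$.

### 2.1. Computational Obstacles and Earlier Work

The set $\Gamma$ can be computed exactly for ridge regression (Nouretdinov et al., 2001), and for the Lasso by following its solution path (Lei, 2019). For smooth convex losses, Ndiaye and Takeuchi (2019) follow an approximate path, with $O(\epsilon^{-1/2})$ fits for an optimization error $\epsilon$. They also use the dual scores $|u_i|$. Bisection reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ fits, provided that $\Gamma$ is known to be an interval (Ndiaye and Takeuchi, 2021).

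Other methods change the prediction set. Splitting trains on only part of the data (Papadopoulos et al., 2002). The jackknife+ (Barber et al., 2021) and the tournament correction (Bhattacharyya et al., 2026) need no stability, but in general they use at least $n$ fits and guarantee coverage $1-2\alpha$.

The closest results are the enclosure of Ndiaye (2022), called `stabCP`, and its refinements. Lee and Zhang (2025) use leave-one-out stability so that one fit serves all test points. Razafindrakoto et al. (2026) treat ridge-penalized kernel regression, and sharpen the enclosure with influence functions when the loss is smooth enough. They measure the gap by its Lebesgue measure, as we do. All three works rest on a known error bound for each individual score.

A related shortcut is to freeze the quantile at its training value. Amann (2025) proves that this is asymptotically valid under stability. Gibbs et al. (2025) apply it to the dual variables of quantile regression, building on the dual thresholding of Gibbs et al. (2023). Gibbs and Candès (2025) describe the limit of the conformal quantile in high-dimensional linear models. The first step of our algorithm is an inflated version of this shortcut. What we add is a deterministic certificate of inclusion, the later steps, and matching upper and lower rates.

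## 3. Approximation via Convexity

We start from the firm nonexpansiveness of proximal maps (Moreau, 1965; see Bellec and Tsybakov, 2016, for regression). The symbol $\Delta$ denotes the difference of a quantity between two label vectors.

**Lemma 3.1.** *The map $u$ is well defined and satisfies $\|\Delta u\|^2\le\langle\Delta u,\Delta w\rangle$. It is the gradient of the convex function $F(w)=\min_\beta\mathcal L(w,\beta)$.*

*Proof.* Let $\Omega$ be $\lambda$-strongly convex, where $\lambda=0$ is allowed. Optimality means $X^\top u\in\partial\Omega(\beta)$. Also, $\ell'$ is nondecreasing and $1$-Lipschitz. These two facts give, respectively,
$$\lambda\|\Delta\beta\|^2\le\langle\Delta u,X\Delta\beta\rangle,\qquad (\Delta u_j)^2\le\Delta u_j\,(\Delta w_j-x_j^\top\Delta\beta)\quad\text{for all }j. \tag{2}$$
Summing proves the inequality, and taking $\Delta w=0$ proves uniqueness. The pair $(u(w),0)$ is a subgradient of the jointly convex function $\mathcal L$ at $(w,\beta)$, so $u(w)\in\partial F(w)$. A continuous selection of subgradients is a gradient. ∎

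**Definition 3.2 (Influence bound).** A deterministic number $h\in(0,1]$ is an *influence bound* if, for every $i$ and all label vectors that differ only in coordinate $i$,
$$\sum_{j\ne i}(\Delta u_j)^2\le h\,\Delta u_i\,\Delta w_i .$$

By Lemma 3.1, **$h=1$ is always an influence bound**, so the definition imposes no assumption. We keep $h$ in the notation to benefit from a smaller value when one is known.

Lemma 3.1 also shows that $t$ is nondecreasing and $1$-Lipschitz. Taking absolute values and sorting do not increase Euclidean distances, so
$$\sum_{i=1}^n\big(E_{(i)}(z)-E_{(i)}(z')\big)^2\le h\,\big(t(z)-t(z')\big)(z-z'). \tag{3}$$

Let $\hat\beta$ be a fit on $\mathcal D_n$ and let $z_0=x_{n+1}^\top\hat\beta$. Since $\ell'(0)=0$, the vector $\hat\beta$ also minimizes (1) at $y(z_0)$. Hence $t(z_0)=0$ and $z_0\in\Gamma$.

We call *anchor* a candidate $a$ at which the model has been fitted. From that one fit, compute
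$$\rho_+(a)=\frac4h\sum_{i=k}^n\big(|t(a)|-E_{(i)}(a)\big)_+,\qquad \rho_-(a)=\frac4h\sum_{i=1}^k\big(E_{(i)}(a)-|t(a)|\big)_+ .$$
With "between" including the endpoints, define
$$\begin{aligned}\mathrm{Out}(a)&=\{z:\ a\text{ is between }z_0\text{ and }z,\ \ |z-a|<\rho_+(a)\},\\ \mathrm{In}(a)&=\{z:\ z\text{ is between }z_0\text{ and }a,\ \ |z-a|<\rho_-(a)\}.\end{aligned}$$

**Proposition 3.3 (One-fit certificate).** *For every dataset and every $a$, we have $\mathrm{In}(a)\subset\Gamma$ and $\mathrm{Out}(a)\cap\Gamma=\emptyset$.*

*Proof.* Write $v=|t(z)-t(a)|$. Suppose that $z\in\mathrm{Out}(a)\cap\Gamma$. By monotonicity, $|t(z)|=|t(a)|+v$, so $E_{(i)}(z)\ge|t(a)|+v$ for all $i\ge k$. Let $d_i$ be the positive terms of the sum defining $\rho_+(a)$; there is at least one. Each corresponding order statistic has moved by at least $d_i+v$. By (3),
$$hv|z-a|\ \ge\ \sum_i(d_i+v)^2\ \ge\ 4v\sum_id_i .$$
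The middle term is positive, so $v>0$. Dividing by $hv$ gives $|z-a|\ge\rho_+(a)$, a contradiction.

If $z\in\mathrm{In}(a)\setminus\Gamma$, then $E_{(i)}(z)<|t(z)|=|t(a)|-v$ for all $i\le k$. The same inequalities, with the positive terms of $\rho_-(a)$, give a contradiction. ∎

The certified length is proportional to a sum of margins over many observations. It can therefore be far larger than the distance from $a$ to the boundary of $\Gamma$.

Fix a compact search interval $Z\ni z_0$, which may depend on the observed data, and put $\Gamma_Z=\Gamma\cap Z$. Proposition 3.3 and Lemma 2.1 give the following.

**Corollary 3.4 (Enclosure and coverage).** *For any finite sets of anchors $\mathcal A^+,\mathcal A^-\subset Z$,*
$$\Gamma_{\rm lo}:=\bigcup_{a\in\mathcal A^-}\mathrm{In}(a)\ \subset\ \Gamma_Z\ \subset\ \Gamma_{\rm up}:=Z\setminus\bigcup_{a\in\mathcal A^+}\mathrm{Out}(a).$$
*For exchangeable data, $\mathbb P(y_{n+1}\in\Gamma_{\rm up})\ge1-\alpha-\mathbb P(y_{n+1}\in\Gamma\setminus Z)$.*

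The last term is zero when $Z$ contains the range of the labels, or when it contains $\Gamma$ (see Proposition 3.9). Otherwise, take for $Z$ the convex hull of $z_0,y_1,\dots,y_n$. The term is then at most $2/(n+1)$, and using $k+2\le n$ in place of $k$ restores the level $1-\alpha$.

### 3.1. Practical Computation of the Sets

To place an anchor where the test score has a prescribed value $s$, we let the label vary over a compact interval $I$ and solve
$$\min_{z\in I,\ \beta\in\mathbb R^p}\ \mathcal L(y(z),\beta)-sz. \tag{4}$$
We call this a *tilted fit* and write $\mathrm{Tilt}_I(s)$ for an optimal $z$. It is one convex problem of the form (1), with one extra coefficient whose penalty is linear on $I$.

Minimizing (4) over $\beta$ leaves $F(y(z))-sz$, whose derivative is $t(z)-s$. Hence $a=\mathrm{Tilt}_I(s)$ satisfies one of the following:
$$t(a)=s;\qquad a=\max I\ \text{ and }\ t(a)<s;\qquad a=\min I\ \text{ and }\ t(a)>s. \tag{5}$$
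The accompanying $\beta$ is an ordinary fit at $a$, so it provides all the scores at $a$.

> **Algorithm 1.**
>
> **Input:** $\mathcal D_n$, $x_{n+1}$, $\alpha$, an influence bound $h$, an integer $K\ge1$, and deterministic numbers $0<\varepsilon\le R$.
>
> 1. Fit on $\mathcal D_n$ to get $z_0$. Choose $Z\ni z_0$ and put $Z_+=Z\cap[z_0,\infty)$.
> 2. Put $\delta_j=2^{K-j}\,\varepsilon\,(R/\varepsilon)^{2^{-j}}$ for $0\le j\le K$, and $a_0^+=a_0^-=z_0$.
> 3. For $j=1,\dots,K$, compute $a_j^+=\mathrm{Tilt}_{Z_+}\big(Q(a_{j-1}^+)+\delta_j\big)$.
> 4. For $j=1,\dots,K$, compute $a_j^-=\mathrm{Tilt}_{Z_+}\big(\min\{Q(a_{j-1}^-),|t(a_1^+)|\}-\delta_j\big)$.
> 5. Repeat steps 3 and 4 on $Z\cap(-\infty,z_0]$, changing the sign of the argument of Tilt.
>
> **Return:** the sets of Corollary 3.4, where $\mathcal A^\pm$ collects the anchors $a_j^\pm$ from both sides.

The outer set uses $2K+1$ fits and does not need step 4. Both sets together use $4K+1$ fits. Each certificate costs one sort.

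### 3.2. Approximation Gap

In this subsection the data are exchangeable, and the label vector has a Lebesgue density conditionally on $X$. Let $\varphi$ be the conditional density of $y_{n+1}$ given $(\mathcal D_n,x_{n+1})$.

The next lemma takes the place of the stability assumption. Individual scores may react strongly to the test label, but their quantile does not.

**Lemma 3.5 (The quantile is stable).** *We have*
$$\mathbb E\int Q'(z)^2\,\varphi(z)\,dz\le\frac{2h}{n+1}.$$

*Proof.* Fix $X$. For $j\in[n+1]$, let $Q_j(w)$ be the $k$-th smallest of the values $|u_i(w)|$, $i\ne j$. The functions $u_i$ and $Q_j$ are Lipschitz. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So for almost every $w$, all these functions are differentiable, and $Q_j(w)=|u_i(w)|$ implies $\nabla Q_j(w)=\pm\nabla u_i(w)$.

At such a point the Jacobian of $u=\nabla F$ is symmetric. Definition 3.2 therefore gives, for every $i$,
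$$\sum_{j\ne i}(\partial_ju_i)^2=\sum_{j\ne i}(\partial_iu_j)^2\le h\,\partial_iu_i\le h.$$
Sort the $n+1$ scores, and let $i_1$ and $i_2$ be the indices in positions $k$ and $k+1$. If $j$ is in a position above $k$, then $j\neq i_1$ and $Q_j=|u_{i_1}|$. Otherwise $j\ne i_2$ and $Q_j=|u_{i_2}|$. Thus
$$\sum_{j=1}^{n+1}(\partial_jQ_j)^2\le\sum_{j\ne i_1}(\partial_ju_{i_1})^2+\sum_{j\ne i_2}(\partial_ju_{i_2})^2\le2h.$$
This holds almost surely at the true label vector. By exchangeability, the $n+1$ terms on the left have the same expectation. The last of them is $Q'(y_{n+1})^2$. ∎

**Definition 3.6 (Regular data).** Fix $c\in(0,1]$ and $f>0$. Let $J$ be the set of points of $Z$ within distance $2\delta_1/c$ of the convex hull of $\Gamma_Z$. Let $G$ be the event that $|Z|\le R$ and
$$t'\ge c\quad\text{and}\quad\varphi\ge f\qquad\text{almost everywhere on }J.$$

For the squared loss, $t'\ge c$ says that the test point has leverage at most $1-c$. A leverage of $0.99$ is allowed. The algorithm uses neither $c$ nor $f$, and Corollary 3.4 holds whether or not $G$ occurs.

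**Theorem 3.7 (Approximation gap).** *The sets returned by Algorithm 1 satisfy*
$$\mathbb P\Big(G\ \text{ and }\ |\Gamma_{\rm up}\setminus\Gamma_{\rm lo}|>\frac{8\varepsilon}c\Big(\frac R\varepsilon\Big)^{2^{-K}}\Big)\le\frac{544\,h}{c^2f\,(n+1)\,\varepsilon}.$$
*In particular, take $\varepsilon=\Lambda h/n\le R$. On $G$, outside an event of probability at most $544/(c^2f\Lambda)$,*
$$|\Gamma_{\rm up}\setminus\Gamma|\le|\Gamma_{\rm up}\setminus\Gamma_{\rm lo}|\le\frac8c\,R^{2^{-K}}\Big(\frac{\Lambda h}n\Big)^{1-2^{-K}}.$$

The proof is in Appendix A. It does not assume that $\Gamma$ is an interval. The numerical constants do not depend on $p$, $\Omega$ or $K$. With $h=1$ and $K=\lceil\log_2\log_2n\rceil$, we have $n^{2^{-K}}\le2$, and the gap is $O(1/n)$.

### 3.3. Influence and Leverage Bounds

**Proposition 3.8.** *If $\Omega$ is $\lambda$-strongly convex with $\lambda>0$, and all $\|x_i\|\le M$, then $h=\min\{1,M^2/(4\lambda)\}$ is an influence bound.*

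*Proof.* If only $w_i$ changes, (2) gives
$$\sum_{j\ne i}(\Delta u_j)^2+\lambda\|\Delta\beta\|^2\le\Delta u_i\;x_i^\top\Delta\beta. \tag{6}$$
The right side is at most $\lambda\|\Delta\beta\|^2+M^2(\Delta u_i)^2/(4\lambda)$. Lemma 3.1 gives $(\Delta u_i)^2\le\Delta u_i\Delta w_i$. ∎

For a Lipschitz loss in this setting, the usual stability bounds are of order $\tau=M^2/\lambda$, and so is the gap of `stabCP`. Theorem 3.7 gives $\sqrt{\tau/n}$ with three fits and $(\tau/n)^{3/4}$ with five.

For the squared loss, the slope condition can be checked for all penalties at once.

**Proposition 3.9.** *Let $\ell(r)=r^2/2$ and let $\Omega$ be $\lambda$-strongly convex, with $\lambda\ge0$. Suppose that $A=\sum_{i\le n}x_ix_i^\top+\lambda I$ is invertible, and put $\kappa=x_{n+1}^\top A^{-1}x_{n+1}$ and $m=\lceil4\kappa\rceil$. Then $t'\ge1/(1+\kappa)$ almost everywhere, and*
$$\Gamma\subset\big[z_0\pm2(1+\kappa)E_{(k+m)}(z_0)\big]. \tag{7}$$

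*Proof.* Put $\Delta\mu=x_{n+1}^\top\Delta\beta=\Delta z-\Delta t$. By (6), $\Delta\beta^\top A\Delta\beta\le\Delta t\,\Delta\mu$. By Cauchy–Schwarz, $(\Delta\mu)^2\le\kappa\,\Delta\beta^\top A\Delta\beta$. Hence $|\Delta\mu|\le\kappa|\Delta t|$, and so
$$|\Delta z|\le(1+\kappa)|\Delta t|,\qquad\sum_{i\le n}(\Delta u_i)^2\le\kappa(\Delta t)^2.$$
The first inequality gives the slope. Suppose that $z\in\Gamma$ and $|t(z)|>2E_{(k+m)}(z_0)$. Between $z_0$ and $z$, each of $E_{(k)},\dots,E_{(k+m)}$ rises by more than $|t(z)|/2$. The second inequality then forces $m+1<4\kappa$, which is false. So $|t(z)|\le2E_{(k+m)}(z_0)$ on $\Gamma$, and the first inequality gives (7). ∎

**Corollary 3.10 (Penalized least squares).** *In the setting of Proposition 3.9, let $\Omega\ge\Omega(0)=0$. Let the data be i.i.d. with $y_i=g(x_i)+\zeta_i$, where $\zeta_i$ is independent of $x_i$ and has a fixed continuous positive density. The dimension, $g$, $\Omega$ and the law of $x_i$ may vary with $n$, provided that $\mathbb Ey_1^2=O(1)$ and $\kappa=O_{\mathbb P}(1)$. Run Algorithm 1 with $h=1$ and with $Z$ the interval in (7), returning $\Gamma_{\rm lo}=\emptyset$ and $\Gamma_{\rm up}=\mathbb R$ if that interval is unbounded.*

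*Then $\Gamma_{\rm lo}\subset\Gamma\subset\Gamma_{\rm up}$ always, and the coverage is at least $1-\alpha$. For every $\eta>0$ there are constants $R,\Lambda,C$ such that, with $\varepsilon=\Lambda/n$, for all large $n$ and every $K\ge1$,*
$$\mathbb P\big(|\Gamma_{\rm up}\setminus\Gamma_{\rm lo}|\le Cn^{-1+2^{-K}}\big)\ge1-\eta.$$

*Proof.* The first assertions follow from Corollary 3.4 and (7). Comparison with $\beta=0$ shows that, in any fit, the residual vector is no longer than the label vector. For the fit on $\mathcal D_n$, this gives, with probability tending to one,
$$E_{(k+m)}(z_0)^2\le\frac{\sum_{i\le n}y_i^2}{n-k-m+1}.$$
Hence $|Z|=O_{\mathbb P}(1)$. For the fit on all $n+1$ true labels, exchangeability gives $\mathbb E\,t(y_{n+1})^2\le\mathbb Ey_1^2$. Therefore
$$|z_0-g(x_{n+1})|\le(1+\kappa)|t(y_{n+1})|+|\zeta_{n+1}|=O_{\mathbb P}(1).$$
So for suitable $R$ and $c$, with probability at least $1-\eta/2$, we have $t'\ge c$ and $Z\subset[g(x_{n+1})\pm R/2]$. Let $f$ be the minimum of the noise density on $[-R/2,R/2]$, and apply Theorem 3.7 with $\Lambda=1088/(c^2f\eta)$. ∎

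For centered Gaussian features with any nonsingular covariance and $\lambda=0$, we have $\mathbb E\kappa=p/(n-p-1)$. The corollary then covers all such penalties when $\limsup p/n<1$. It covers any $p$ when $\|x_{n+1}\|^2/\lambda=O_{\mathbb P}(1)$.

## 4. An Exact Benchmark and a Lower Bound

We compare methods on an example that can be solved by hand. Let $p=n^3$. Draw the $x_i$ uniformly from the canonical basis and the $y_i$ uniformly from $Z=[-1,1]$, all independently. Use the squared loss and $\Omega_0(\beta)=\|\beta\|^2/2$.

With probability tending to one, the features are distinct. The residual vector is then $y(z)/2$, and
$$\Gamma=[-q,q],\qquad\text{where }q\text{ is the }k\text{-th smallest of }|y_1|,\dots,|y_n|.$$
The event $G$ holds with $c=f=1/2$ and $R=2$, so Algorithm 1 has gap $O(n^{-1+2^{-K}})$.

In contrast, any valid stability bound has $\tau_{n+1}\ge1$, even if the candidates are restricted to $Z$. The `stabCP` set built at $\hat z\in Z$ therefore contains $\{z:|z-\hat z/2|<1+q/2\}$, and hence $\{z:|z|<(1+q)/2\}$. Intersecting any number of these sets leaves an excess length of at least $1-q$, which tends to $\alpha$.

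The same example shows that our rate is optimal. Consider a procedure that sees the data but learns about $\Omega$ only by requesting fits. These may be on $\mathcal D_n$, ordinary or tilted, and may be chosen adaptively. Each returns a minimizer and the optimal value. Call the procedure *sound* if it always returns sets with $\Gamma_{\rm lo}\subset\Gamma_Z\subset\Gamma_{\rm up}$, for every convex penalty allowed in Section 2.

**Theorem 4.1 (Optimality).** *For $\alpha,\eta\in(0,1)$ there is a constant $C$ such that, for all large $n$, the following holds in this example with probability at least $1-\eta$. For every integer $K\ge0$ with $n^{2^{-K}}\ge C^2$, and every sound procedure run with $\Omega_0$:*

1. *if it uses at most $2K+1$ fits, then $|\Gamma_{\rm up}\setminus\Gamma|\ge n^{-1+2^{-K}}/(16C)$;*
2. *if it uses at most $4K+3$ fits, then $|\Gamma_{\rm up}\setminus\Gamma_{\rm lo}|\ge n^{-1+2^{-K}}/(16C)$.*

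The proof is in Appendix B. Take the largest $K$ for which $n^{2^{-K}}$ exceeds a large constant. This shows that a two-sided gap of $O(1/n)$ requires $4\log_2\log n-O(1)$ fits, which matches Algorithm 1 up to an additive constant.

## 5. Discussion

For smooth convex losses, an enclosure of the full conformal set does not require stable predictions. Convexity bounds the total squared movement of the scores, which gives the certificate. Exchangeability then shows that the quantile hardly moves, which tells us where to fit next. Since the gap is computed, a poor choice of $\varepsilon$ can be detected and corrected with further anchors, without affecting coverage.

The result has limits. Ndiaye's theorem also applies to nonconvex learners, nonsmooth losses and arbitrary scores, whenever their stability bounds are known. Ours does not. Where both apply, the two outer sets can be intersected. We assume exact optimization, and the tilted fits must be repeated for each test point. The bound on the gap deteriorates near interpolation, where $c$ tends to zero. Finally, Theorem 4.1 concerns procedures that know nothing about the penalty beyond convexity. It does not apply to closed forms for a particular penalty, and we do not claim that our rate is optimal when a bound $h<1$ is known.

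## References

- Amann, N. (2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.
- Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.
- Asplund, E. (1969). Čebyšev sets in Hilbert space. *Trans. Amer. Math. Soc.* 144.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.
- Bhattacharyya, A., Zhang, B. and Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
- Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. A* 183.
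- Gibbs, I. and Candès, E. J. (2025). Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579.
- Gibbs, I., Cherian, J. J. and Candès, E. J. (2023). Conformal prediction with conditional guarantees. arXiv:2305.12616.
- Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.
- Lee, K. and Zhang, Y. (2025). Leave-one-out stable conformal prediction. *ICLR*.
- Lei, J. (2019). Fast exact conformalization of the lasso using piecewise linear homotopy. *Biometrika* 106.
- Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93.
- Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*. arXiv:2112.10224.
- Ndiaye, E. and Takeuchi, I. (2019). Computing full conformal prediction set with approximate homotopy. *NeurIPS*.
- Ndiaye, E. and Takeuchi, I. (2021). Root-finding approaches for computing conformal prediction set. arXiv:2104.06648.
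- Nouretdinov, I., Melluish, T. and Vovk, V. (2001). Ridge regression confidence machine. *ICML*.
- Papadopoulos, H., Proedrou, K., Vovk, V. and Gammerman, A. (2002). Inductive confidence machines for regression. *ECML*.
- Razafindrakoto, D. L., Celisse, A. and Lacaille, J. (2026). Approximate full-conformal prediction in an RKHS. arXiv:2601.13102.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## Appendix A. Proof of Theorem 3.7

The schedule satisfies $\delta_0\ge R$ and, for $1\le j\le K$,
$$\varepsilon\le\delta_j\le\delta_{j-1}/2,\qquad\delta_j^2/\delta_{j-1}=2^{K-j-1}\varepsilon\ge\varepsilon/2. \tag{8}$$

**Step 1: a good event.** Define
$$V=\int_JQ'(z)^2\,dz,\qquad m_j=\Big\lfloor\frac{8h\,\delta_{j-1}}{c\,\delta_j}\Big\rfloor,\qquad W_m=\{z:E_{(k-m)}(z)<|t(z)|<E_{(k+m)}(z)\}.$$
On $G$ we have $\varphi\ge f$ on $J$. Lemmas 3.5 and 2.1 therefore give
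$$\mathbb E[V\mathbf 1_G]\le\frac{2h}{f(n+1)},\qquad\mathbb E\big[|W_m\cap J|\,\mathbf 1_G\big]\le\frac{2m}{f(n+1)}.$$
Consider the conditions
$$V\le\frac{c^2\varepsilon}{16},\qquad|W_{m_j}\cap J|\le\frac{\delta_j}8\quad(1\le j\le K). \tag{9}$$
By Markov's inequality and (8), the probability that $G$ holds and (9) fails is at most
$$\frac{32h}{c^2f(n+1)\varepsilon}+\sum_{j=1}^K\frac{128h\,2^{j+1-K}}{cf(n+1)\varepsilon}\le\frac{544h}{c^2f(n+1)\varepsilon}.$$
From now on assume $G$ and (9). We work on $Z_+=[z_0,z_{\max}]$, where $t\ge0$. The other side is symmetric.

**Step 2: the boundary point.** Let $z^*=\max(\Gamma\cap Z_+)$. If $z^*<z_{\max}$, continuity gives $t(z^*)=Q(z^*)$. In all cases,
$$t(z^*)=\min\{Q(z^*),\theta\}\qquad\text{for every }\theta\in[t(z^*),t(z_{\max})]. \tag{10}$$
By Cauchy–Schwarz,
$$|Q(z)-Q(z^*)|\le\sqrt{V|z-z^*|}\qquad(z\in J). \tag{11}$$
For $z\in J\cap Z_+$ we have
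$$t(z)>Q(z)\ \text{ if }z>z^*,\qquad t(z)<Q(z)\ \text{ if }z<z^*-V/c^2. \tag{12}$$
The first claim is the definition of $z^*$. The second follows from $Q(z)-t(z)\ge c(z^*-z)-\sqrt{V(z^*-z)}$.

**Step 3: the induction.** Fix a sign $\omega$, treating $\omega=+$ first, and write $a_j=a_j^\omega$. Say that $a$ *certifies* $z$ if $z\in\mathrm{Out}(a)$ when $\omega=+$, or $z\in\mathrm{In}(a)$ when $\omega=-$. We prove for $0\le j\le K$:

- $(\mathrm A_j)$ $|a_j-z^*|\le2\delta_j/c$.
- $(\mathrm B_j)$ Every $z\in Z_+$ with $\omega(z-z^*)>2\delta_j/c$ is certified by one of $a_1,\dots,a_j$.

Both hold for $j=0$, since $|Z|\le\delta_0$. Assume them for $j-1$.

*Position of $a_j$.* The point $a_{j-1}$ lies in $J$, either because it is $z_0$ or by $(\mathrm A_{j-1})$. By (11), (9) and (8),
$$|Q(a_{j-1})-Q(z^*)|\le\sqrt{c\,\varepsilon\,\delta_{j-1}/8}\le\delta_j/2.$$
We can write $a_j=\mathrm{Tilt}_{Z_+}(s)$, where
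$$s=\min\{Q(a_{j-1}),\theta\}+\omega\delta_j\quad\text{and}\quad\theta\in[t(z^*),t(z_{\max})].$$
For $\omega=+$, take $\theta=t(z_{\max})$. If this changes the argument used by the algorithm, then both arguments exceed $t(z_{\max})$ and both return $z_{\max}$. For $\omega=-$, take $\theta=t(a_1^+)$. This is admissible because (13) below, already proved for $\omega=+$, gives $a_1^+\ge z^*$.

By (10), we get $\delta_j/2\le\omega(s-t(z^*))\le3\delta_j/2$. By (5), $t(a_j)$ lies between $t(z^*)$ and $s$. The function $t$ is nondecreasing and has slope at least $c$ on $Z\cap[z^*\pm2\delta_j/c]$. Hence
$$0\le\omega(a_j-z^*)\le\frac{3\delta_j}{2c}, \tag{13}$$
which proves $(\mathrm A_j)$.

If $t(a_j)\ne s$, then $a_j$ is the end of $Z_+$ in direction $\omega$, and $(\mathrm B_j)$ is vacuous. So assume $t(a_j)=s$. Let $S\subset J$ be the segment between $z^*$ and $a_j$. Then $\int_St'\ge\delta_j/2$.

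*Length certified by $a_j$.* On $Z_+$ we have $\rho_\omega=4H/h$, where
$$H(z)=\sum_{i\in[n]:\ \omega(i-k)\ge0}\big(\omega\,(t(z)-E_{(i)}(z))\big)_+ .$$
Call an index of this sum *active* at $z$ if $\omega(t(z)-E_{(i)}(z))\ge0$, and let $N(z)$ be the number of active indices. A Lipschitz function has zero derivative almost everywhere on its zero set, so tied indices may be included when differentiating $H$. By (3), $\sum_i(E_{(i)}')^2\le ht'$ almost everywhere. Therefore, almost everywhere,
$$\omega H'=Nt'-\sum_{i\text{ active}}E_{(i)}'\ \ge\ Nt'-\sqrt{Nht'}\ \ge\ \frac{Nt'-h}2 .$$
Integrating from $z^*$ to $a_j$ and using $H(z^*)\ge0$ gives
$$\rho_\omega(a_j)\ge\frac2h\int_SNt'-2|S|. \tag{14}$$

Let $z\in S$ lie outside $W_{m_j}\cup[z^*-V/c^2,z^*]$. By (12), $\omega(t(z)-E_{(k)}(z))>0$. Since $z\notin W_{m_j}$, it follows that $\omega(t(z)-E_{(k+\omega m_j)}(z))\ge0$. In particular $k+\omega m_j\in[n]$, and $N(z)\ge m_j+1$.

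By (9), the excluded part of $S$ has measure at most $\delta_j/8+\varepsilon/16\le\delta_j/4$. Since $0\le t'\le1$,
$$\int_SNt'\ge(m_j+1)\frac{\delta_j}4\ge\frac{2h\,\delta_{j-1}}c .$$
Together with (13), (14) and (8), this gives
$$\rho_\omega(a_j)\ge\frac{4\delta_{j-1}-3\delta_j}c>\frac{2\delta_{j-1}}c .$$
By (13), the anchor $a_j$ therefore certifies every $z\in Z_+$ with $2\delta_j/c<\omega(z-z^*)\le2\delta_{j-1}/c$. With $(\mathrm B_{j-1})$, this proves $(\mathrm B_j)$.

**Step 4: conclusion.** By $(\mathrm B_K)$ for both signs,
$$(\Gamma_{\rm up}\setminus\Gamma_{\rm lo})\cap Z_+\subset[z^*\pm2\delta_K/c].$$
Adding the other side gives a total measure of at most $8\delta_K/c$, and $\delta_K=\varepsilon(R/\varepsilon)^{2^{-K}}$. ∎

## Appendix B. Proof of Theorem 4.1

For an interval of candidates $z$, we construct convex penalties that answer every request as $\Omega_0$ does but reverse the decision at $z$.

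**Step 1: a good event.** Let $d_0=\min\{\alpha,1-\alpha\}/2$. With probability tending to one, the features are distinct and $d_0<q<1-d_0$.

We use Daniels' (1945) inequality: for $m$ independent uniform variables on $[0,1]$ and $b\ge1$, with probability at least $1-1/b$, every interval $[0,x]$ contains at most $bmx$ of them. Given $q$, the values $|y_i|$ above and below $q$ are uniform samples from $(q,1)$ and $(0,q)$. Apply the inequality on each side of $q$ with $b=4/\eta$, and put $B=1+2b/d_0$. For large $n$, with probability at least $1-\eta$, the properties above hold and
$$\#\{i\in[n]:\ \big||y_i|-q\big|\le2r\}\le Bnr\qquad\text{for all }r\ge1/n. \tag{15}$$

Work on this event. Relabel coordinates so that $x_i$ is the $i$-th basis vector, and embed $\mathbb R^{n+1}$ in $\mathbb R^p$ by adding zeros. Under $\Omega_0$, every requested problem is strictly convex. Its solution has $\beta=y(a)/2$ for some anchor $a$, with $a=0$ for the fit on $\mathcal D_n$. Let $\mathcal A$ be the set of these anchors. If the procedure is randomized, fix its random seed.

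**Step 2: an undetectable change of penalty.** Given $z\in Z$ and a nonzero $\xi\in\mathbb R^{n+1}$, put $\bar\beta=(y(z)-\xi)/2$. Following the construction of Asplund (1969), define
$$\Omega_1(\beta)=\sup_{\|\theta-\bar\beta\|\ge\|\xi\|}\Big\{\langle\theta,\beta\rangle-\frac{\|\theta\|^2}2\Big\}=\frac{\|\beta\|^2}2-\frac12\big(\|\xi\|-\|\beta-\bar\beta\|\big)_+^2 .$$
This function is convex and coercive. At $\beta=\bar\beta$, the supremum is attained at $\theta=\bar\beta+\xi=y(z)-\bar\beta$, which is therefore a subgradient. So under $\Omega_1$, the vector $\bar\beta$ is a fit at $z$, with residual vector $(y(z)+\xi)/2$.

Suppose that
$$\|y(a)-y(z)+\xi\|>2\|\xi\|\qquad\text{for all }a\in\mathcal A. \tag{16}$$
Then $\Omega_1=\Omega_0$ in a neighborhood of each $y(a)/2$. Every answer received remains a strict local minimizer, with the same value. By convexity it remains the unique minimizer. The procedure therefore makes the same requests and returns the same sets under $\Omega_1$.

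**Step 3: an interval with no anchor.** Put $C=\max\{400B,1/d_0\}$ and $d_{j+1}=\sqrt{d_j/(Cn)}$. For $0\le j\le K$,
$$d_j=\frac{(Cnd_0)^{2^{-j}}}{Cn}\ge\frac{n^{-1+2^{-K}}}C\ge\frac Cn,\qquad\text{so that}\qquad\frac1n\le d_{j+1}\le\frac{d_j}6 .$$
Consider the intervals
$$\{\sigma(q+\omega d):\ d_{j+1}<d<d_j\},\qquad\sigma,\omega\in\{+,-\},\quad0\le j\le K.$$
These $4K+4$ intervals are disjoint, and $2K+2$ of them have $\omega=+$. With at most $4K+3$ fits, one of them contains no anchor. With at most $2K+1$ fits, one with $\omega=+$ contains no anchor. Fix such an interval. By changing the sign of the test coordinate, we may take $\sigma=+$.

**Step 4: reversing the decision.** Put $r=2d_{j+1}$, take any $v\in[d_j/16,d_j/8]$, and let $z=q+\omega(r+v)$. Since $r+v<d_0$, we have $0<z<1$. Also $q-2r>0$.

Define $e\in\mathbb R^n$ as follows. If $|y_i|$ lies between $q$ and $q+2\omega r$, endpoints included, choose $e_i$ so that $y_i+e_i$ has the sign of $y_i$ and absolute value $q+2\omega r$. Otherwise put $e_i=0$. Let $\xi=(e,-\omega v)$. By (15),
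$$3\|e\|^2\le12Bnr^3=\frac{48B}C\,r\,d_j\le2rv.$$

For $a\in\mathcal A$, put $d_a=\omega(a-q)$. Either $d_a\le d_{j+1}=r/2$, or $d_a\ge d_j\ge4v+3r/2$. In both cases $|d_a-r-2v|\ge2v+r/2$. Consequently,
$$\|y(a)-y(z)+\xi\|^2=\|e\|^2+(d_a-r-2v)^2>\|e\|^2+4v^2+2rv\ge4\|\xi\|^2,$$
and (16) holds.

Under $\Omega_1$, the test score at $z$ is $(q+\omega r)/2$ and the training scores are $|y_i+e_i|/2$.

- If $\omega=+$, at least $n-k+1$ training scores are at least $(q+2r)/2$. So $z$ is accepted under $\Omega_1$, and soundness forces $z\in\Gamma_{\rm up}$. Under $\Omega_0$, we have $z\notin\Gamma$.
- If $\omega=-$, at least $k$ training scores are at most $(q-2r)/2$. So $z$ is rejected under $\Omega_1$, and soundness forces $z\notin\Gamma_{\rm lo}$. Under $\Omega_0$, we have $z\in\Gamma\subset\Gamma_{\rm up}$.

In both cases $z\in\Gamma_{\rm up}\setminus\Gamma_{\rm lo}$, and in the first case $z\in\Gamma_{\rm up}\setminus\Gamma$. As $v$ varies, $z$ fills an interval of length $d_j/16\ge n^{-1+2^{-K}}/(16C)$. This proves both statements. ∎
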